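\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\Emax}{\mathrm{Err}_{\max}}
\newcommand{\Eavg}{\mathrm{Err}_{\mathrm{avg}}}

\title{Continuation Path with Optimal Deterministic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized estimators are usually computed on a grid of $K$ hyperparameters by a continuation method, which reuses at each grid point the work done at the others. We determine how much a deterministic algorithm can save in this way. The cost is the number of products with a design matrix that has bounded columns and arbitrary conditioning. Suppose that the Lasso solutions have $\ell_1$ norm at most $R$ and form a path of $\ell_1$ length at most $\ell$. For small $\epsilon$ and up to logarithmic factors, $(K^2R\ell/\epsilon)^{1/3}$ products are necessary and sufficient to solve every problem to accuracy $\epsilon$. The best speed-up over $K$ optimal cold starts is thus $(KR/\ell)^{1/3}$. It equals $K^{1/3}$ for the shortest paths and disappears for the longest ones. The lower bound is a direct sum theorem for problems that share one matrix. It fails for randomized algorithms, which can compute a short path to average accuracy $\epsilon$ for the price of a single solution.
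\end{abstract}

\section{Introduction}

The amount of regularization suited to a sparse learning task is rarely known beforehand, so solvers are asked for a whole family of estimators. The standard example is the Lasso \cite{Tib96}. Given observations $y\in\bbR^n$, a design $X=[X_1,\dots,X_p]\in\bbR^{n\times p}$ and a grid $\lambda_1>\dots>\lambda_K>0$, one seeks
\begin{equation}\label{eq:lasso}
\hat\beta_k\in\operatorname*{arg\,min}_{\beta\in\bbR^p}\ \frac12\norm{y-X\beta}^2+\lambda_k\norm{\beta}_1,\qquad k=1,\dots,K .
\end{equation}
These problems share their data, and it is natural to expect that solving them together is much cheaper than solving them separately.

Exact homotopy methods \cite{EHJT04} follow the piecewise linear solution path, which can have exponentially many pieces \cite{MY12}. Approximate continuation \cite{FHHT07} runs an iterative solver at each grid point, starting from the previous output. Its total cost is well understood under restricted eigenvalue conditions and above the noise level \cite{XZ13,ZLZ18}. For general designs, the guarantees of \cite{MY12,NLFST19} count subproblems. Ndiaye and Takeuchi \cite{NT21} state the goal of minimizing the total cost of a continuation path, and design grids and tolerances along which the duality gap of a target problem decreases geometrically. They point out that this need not yield a faster algorithm, and leave open whether any path design gives a systematic speed-up.

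For one problem, the cost in matrix-vector products has recently become clear. Karmarkar, O'Carroll and Sidford \cite{KOS26} solve $\ell_2$-$\ell_1$ matrix games to accuracy $\gamma$ with $\tO(\gamma^{-2/3})$ products, matching the deterministic lower bound of Kornowski and Shamir \cite{KS24}. For a squared loss this corresponds to $\epsilon^{-1/3}$, a bound that Ouyang \cite{Ouy26} proves for quadratics with bounded spectral norm on the $\ell_1$ ball. Such results place the cost of a grid somewhere between one and $K$ single solves. The value of continuation is decided by this factor $K$.

\paragraph{Contributions.}
We close this gap for deterministic algorithms. The answer depends on the largest $\ell_1$ norm $R$ of the solutions and on the $\ell_1$ length $\ell\in[R,2KR]$ of the path. The table gives the number of products needed for accuracy $\epsilon$, omitting logarithms and an additive term $K$.
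\begin{center}
\begin{tabular}{lcc}
\toprule
& at every grid point & on average over the grid\\
\midrule
$K$ optimal cold starts & $(K^3R^2/\epsilon)^{1/3}$ & $(K^3R^2/\epsilon)^{1/3}$\\
Deterministic, upper and lower bound & $(K^2R\ell/\epsilon)^{1/3}$ & $(K\ell^2/\epsilon)^{1/3}$\\
Randomized, upper bound & $(KR\ell/\epsilon)^{1/3}$ & $(\ell^2/\epsilon)^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}
The middle row is our main result (Theorems~\ref{th:det} and~\ref{th:lower}). Its upper bound holds for any smooth and strongly convex loss and any convex regularizer. Its lower bound holds for the Lasso on a grid with any prescribed ratios, once $\epsilon$ is small enough. When $\ell\asymp KR$, no deterministic choice of warm starts, intermediate parameters or tolerances improves on cold starts by more than logarithms. The last row (Theorem~\ref{th:rand}) shows that the restriction to deterministic algorithms is essential.

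\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, $\norm{\cdot}$ for the Euclidean norm, $\one$ for the all-ones vector and $x_-$ for the negative part of $x$. The letters $c,C$ denote positive absolute constants unless stated otherwise. The symbol $\tO$ hides factors polynomial in the ratio $\nu/\mu$ below and in the logarithms of $K$, $p$, $\nu R^2/\epsilon$ and the number of steps.

\paragraph{Regularity assumption.}
As in \cite{NT21}, the loss $f:\bbR^n\to\bbR$ satisfies, for some $0<\mu\le\nu$ and all $z,z'$,
\begin{equation*}
\mathrm{(A)}\qquad \frac\mu2\norm{z-z'}^2\le f(z)-f(z')-\ip{\nabla f(z')}{z-z'}\le\frac\nu2\norm{z-z'}^2 .
\end{equation*}
This puts no condition on $X$. The Lasso has $\mu=\nu=1$.

\section{Problem Setup}

Let $\Omega:\bbR^p\to\bbR$ be convex, and consider
\[
P_k(\beta)=f(X\beta)+\lambda_k\Omega(\beta),\qquad P_k^*=\min_\beta P_k(\beta),\qquad k\in[K].
\]
For $0<R\le\ell\le2KR$, let $\mathcal C(R,\ell)$ be the set of designs with $\max_j\norm{X_j}\le1$ for which there are minimizers $\hat\beta_k$ such that
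\[
\max_{k}\norm{\hat\beta_k}_1\le R,\qquad \sum_{k=1}^K\norm{\hat\beta_k-\hat\beta_{k-1}}_1\le\ell,\qquad\text{where }\hat\beta_0=0 .
\]
The sum is a discrete version of the $\ell_1$ arc length of \cite{HTTW07}. It equals $\norm{\hat\beta_K}_1$ plus twice the total amount by which coefficients move back towards zero. It is at most $R$ for a monotone path, and it can be of order $KR$ when the active set is renewed at every grid point.

An algorithm knows $f$, $\Omega$, the grid, $R$ and $\ell$. It learns about $X$ only through \emph{products} $v\mapsto Xv$ and $u\mapsto X^\top u$ with vectors of its choice. All other computations are exact and free. A gradient costs two products, while extracting a column or computing all the correlations with a residual costs one. The algorithm returns $\tilde\beta_1,\dots,\tilde\beta_K$, and we measure
\[
\Emax=\max_k\big(P_k(\tilde\beta_k)-P_k^*\big),\qquad \Eavg=\frac1K\sum_k\big(P_k(\tilde\beta_k)-P_k^*\big).
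\]

\section{Coupled Regularization with Optimal Rate}\label{sec:upper}

Without strong convexity in $\beta$, an accurate solution at $\lambda_{k-1}$ may be far from $\hat\beta_{k-1}$. A short exact path therefore does not guarantee good warm starts. We instead update all grid points together, penalize the length of the current path, and apply continuation to the weight of this penalty. After rescaling $\beta$ by $R$ and the objectives by $\nu R^2$, we assume $\nu=R=1$, except in the statements of the theorems.

Suppose that $X^\top u$ is known for all $u$ in a subspace $U\subset\bbR^n$. Then the following objects are known:
\begin{gather*}
\mathcal S(U)=\{(\beta,z):\ \norm\beta_1\le1,\ X\beta-z\perp U\},\\
Q_k(\beta,z)=f(z)+\lambda_k\Omega(\beta),\qquad D_k(U)=\min_{\mathcal S(U)}Q_k\le P_k^* .
\end{gather*}
Let $\alpha=1/\log_2(4Kp)$. For $\bb=(\beta_1,\dots,\beta_K)$ and $\beta_0=0$, define the smoothed length and the coupled problem
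\begin{gather}
H(\bb)=\sum_{k=1}^K\sum_{j=1}^p\big|(\beta_k-\beta_{k-1})_j\big|^{1+\alpha},\notag\\
\Phi_\eta(U)=\min\Big\{\sum_kQ_k(\beta_k,z_k)+\eta H(\bb):\ (\beta_k,z_k)\in\mathcal S(U)\text{ for all }k\Big\}.\label{eq:coupled}
\end{gather}
At its minimizer, we write $M_k=Q_k(\beta_k,z_k)$ and $r_k=X\beta_k-z_k$. The exact path is feasible, so $\Phi_\eta(U)\le\Phi_\eta^*:=\sum_kP_k^*+\eta H(\hat\bb)$. The stopping criterion at level $\eta$ is
\[
(\mathrm G_\eta)\qquad \sum_kP_k(\tilde\beta_k)\le\Phi_\eta(U)+\eta\ell\quad\text{and}\quad P_k(\tilde\beta_k)\le D_k(U)+14\eta\ \text{ for all }k .
\]

\begin{lemma}[Warm start]\label{lm:warm}
The following statements hold.
\begin{enumerate}
\item $M_k\le D_k(U)+12\eta$ for every $k$.
\item $(\mathrm G_\eta)$ implies $\Emax\le14\eta$ and $\Eavg\le3\eta\ell/K$.
\item $(\mathrm G_{2^\alpha\eta})$ implies $\Phi^*_\eta-\Phi_\eta(U)\le16\eta\ell$.
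\end{enumerate}
\end{lemma}

At a fixed level, we make progress by enlarging $U$. Let $\beta_{k,t},z_{k,t},r_{k,t},M_{k,t}$ refer to the minimizer of \eqref{eq:coupled} for the subspace $U_t$. A \emph{step} with weights $\xi_t\in\bbR^K$ sets
\begin{equation}\label{eq:step}
v_t=\sum_k\xi_{k,t}\,r_{k,t},\qquad U_{t+1}=U_t+\operatorname{span}(v_t).
\end{equation}
It costs two products, one to form $v_t$ and one to form $X^\top v_t$.

\begin{lemma}[Total residual]\label{lm:budget}
Suppose that $\Phi_\eta^*-\Phi_\eta(U_0)\le16\eta\ell$, and that $|\sum_{k\ge i}\xi_{k,t}|\le a$ and $\norm{\xi_t}\le b$ for all $i$ and $t$. Then
\[
\sum_{t<m}\norm{v_t}\le\tO\big(a\ell+b\sqrt{m\eta\ell}\big).
\]
\end{lemma}

Thus all the grid points draw on one budget, whose size is set by the length of the path. The proof charges the residuals to the column norms and controls the iterates over dyadic time intervals. Both ideas appear in a different form in \cite{KOS26}. Minimizing a regularized lower model is also the approach of \cite{Ouy26} and of bundle methods \cite{LNN95}. Since the $v_t$ are orthogonal, averaging makes them smaller, and the next lemma turns this into a decrease of the objective.

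\begin{lemma}[Averaging]\label{lm:avg}
Fix $k$ and $s$. Let $(\bar\beta,\bar z,\bar r,\bar M)$ be a convex combination of the tuples $(\beta_{k,t},z_{k,t},r_{k,t},M_{k,t})$ with $t\ge s$. Then
\[
P_k(\bar\beta)\le\bar M+\norm{\bar z-z_{k,s}}\,\norm{\bar r}+\tfrac12\norm{\bar r}^2 .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Coupled Continuation Path}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $f$, $\Omega$, grid, length bound $\ell$, final level $\eta_{\min}$
\STATE Set $U=\operatorname{span}(\nabla f(0))$ and $\eta=K$. Solve \eqref{eq:coupled}.
\STATE For every $k$, compute $X\beta_k$ and set $\tilde\beta_k=\beta_k$, $\mathcal B_k=\{\beta_k\}$.
\WHILE{$\eta>\eta_{\min}$}
\STATE Set $\eta\leftarrow2^{-\alpha}\eta$ and solve \eqref{eq:coupled}.
\WHILE{some $k$ has $P_k(\tilde\beta_k)>M_k+\eta\ell/K$}
\STATE For the first such $k$, compute $r_k$ and $X^\top r_k$. Add $r_k$ to $U$ and $\beta_k$ to $\mathcal B_k$.
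\STATE Let $\tilde\beta_k$ minimize $P_k$ on the convex hull of $\mathcal B_k$. Solve \eqref{eq:coupled}.
\ENDWHILE
\ENDWHILE
\STATE \textbf{Return:} $\tilde\beta_1,\dots,\tilde\beta_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Deterministic continuation]\label{th:det}
Let $f$ satisfy $\mathrm{(A)}$ and let $X\in\mathcal C(R,\ell)$. With a suitable final level, Algorithm~\ref{alg} reaches $\Emax\le\epsilon$, respectively $\Eavg\le\epsilon$, with
\[
\tO\Big(K+\Big(\frac{\nu K^2R\ell}{\epsilon}\Big)^{1/3}\Big),\quad\text{respectively}\quad\tO\Big(K+\Big(\frac{\nu K\ell^2}{\epsilon}\Big)^{1/3}\Big)\quad\text{products.}
\]
\end{theorem}

\begin{remark}[Unknown length]
The computable gap $P_k(\tilde\beta_k)-D_k(U)$ bounds the error whether or not the value given for $\ell$ is correct. One can therefore try $\ell=R,2R,4R,\dots$, stopping each attempt at its budget. This achieves the bound for $\Emax$ without knowledge of $\ell$.
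\end{remark}

\subsection{Randomized Policy}

Each step of Algorithm~\ref{alg} measures one residual. A step can instead measure a superposition of all of them:
\begin{equation}\label{eq:super}
v_t=\sum_{(i,j]}\pm\,(r_{j,t}-r_{i,t}),\qquad r_{0,t}=0 .
\end{equation}
Here $(i,j]$ runs over the dyadic subintervals of $(0,K]$ with integer endpoints, and the signs are independent and uniform. The appendix specifies which iterates are then averaged.

\begin{theorem}[Randomized continuation]\label{th:rand}
Under the assumptions of Theorem~\ref{th:det}, a randomized algorithm returns an output with $\Emax\le\epsilon$, respectively $\Eavg\le\epsilon$, after an expected number of products
\[
\tO\Big(K+\Big(\frac{\nu KR\ell}{\epsilon}\Big)^{1/3}\Big),\quad\text{respectively}\quad\tO\Big(K+\Big(\frac{\nu\ell^2}{\epsilon}\Big)^{1/3}\Big).
\]
\end{theorem}

Apart from the additive term, the last bound is the cost of \emph{one} problem of radius $\ell$, whatever the number of grid points.

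\section{Limits of Deterministic Continuation}

We now show that Theorem~\ref{th:det} is optimal, already for the Lasso. With the convention $\lambda_{K+1}=0$, we measure the separation of the grid by
\[
\Delta=\frac{\lambda_K}{\lambda_1}\,\min_{k\in[K]}\Big(\frac{\lambda_k-\lambda_{k+1}}{\lambda_1}\Big)^2\le\frac1{K^2}.
\]

\begin{theorem}[Lower bound]\label{th:lower}
Fix the ratios $\lambda_k/\lambda_1$, numbers $R\le\ell\le2KR$, and an integer $N\ge CK(K/\Delta)^{2/3}$. For each of the two inequalities below, there are a scale $\lambda_1$, dimensions $n,p\le CKN\log^2N$ and a vector $y$ with the following property. Every deterministic algorithm for \eqref{eq:lasso} that uses at most $N$ products satisfies that inequality on some $X\in\mathcal C(R,\ell)$:
\[
\Emax\ge\frac{c\,K^2R\ell}{N^3\log^8N},\qquad\qquad\Eavg\ge\frac{c\,K\ell^2}{N^3\log^8N}.
\]
\end{theorem}

A geometric grid with fixed $\lambda_1/\lambda_K>1$ has $\Delta\asymp K^{-2}$, so the condition on $N$ reads $N\gtrsim K^3$. Comparing with Theorems~\ref{th:det} and~\ref{th:rand} gives the following.

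\begin{corollary}
Consider geometric grids with fixed $\lambda_1/\lambda_K>1$, and let $\epsilon\le cR^2/K^9$, where $c$ depends on this ratio. Take the worst case over $\lambda_1$, $y$ and $X\in\mathcal C(R,\ell)$, in dimensions polynomial in $R^2/\epsilon$. Up to logarithmic factors, the deterministic complexity of \eqref{eq:lasso} is $(K^2R\ell/\epsilon)^{1/3}$ for $\Emax$ and $(K\ell^2/\epsilon)^{1/3}$ for $\Eavg$. In both cases randomization saves at least a factor $K^{1/3}$, up to logarithms.
\end{corollary}

\subsection{A Direct Sum for a Shared Matrix}

It is not enough to place $K$ hard instances side by side, because one product with a block diagonal matrix advances all of them. Theorem~\ref{th:rand} shows that no fixed distribution of designs can prove Theorem~\ref{th:lower} either. We need an adaptive oracle that defeats superposed queries.

\begin{proposition}[Resisting oracle]\label{pr:oracle}
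Let $T\ge\max(K,C)$ be an integer and $q=4KT$. There is a number $\gamma$ with $c\,T^{-3/2}/\log T\le\gamma\le T^{-3/2}$ for which the following holds. Consider a deterministic algorithm that makes at most $cKT/\log^2T$ products with $A=[A_1,\dots,A_K]$, where $A_k\in\bbR^{2KT\times q}$, and returns $x_1,\dots,x_K\in\bbR^q$. There are answers to its queries and a set $O\subset[K]$ with $|O|\ge3K/8$ such that, for every $O'\subset O$, some matrix $A$ consistent with the answers satisfies:
\begin{enumerate}
\item Every column has norm at most $1/2$.
\item For $k\in O'$, there is a probability vector $\pi_k$ with $\norm{A_k\pi_k}\le\gamma/T$.
\item The inequality
\begin{equation}\label{eq:margin}
\norm{A_kx}\ge\gamma\big(\ip{\one}{x}-2\norm{x_-}_1\big)
\end{equation}
holds for every $x$ if $k\notin O'$, and for $x=x_k$ if $k\in O'$.
\end{enumerate}
\end{proposition}

Each block contains a chain of $T$ links, as in \cite{NY83,KS24}. When a query reaches the end of a chain, the usual oracle reveals the next link. Ours avoids this whenever the query can be cancelled by a bounded combination of links already revealed in \emph{other} blocks. A rank argument shows that each query then reveals only $O(\log^2T)$ links on average. This lazy rule is inspired by online row sampling \cite{CMP16}.

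To deduce Theorem~\ref{th:lower}, we add three rows that make block $k$ profitable at $\lambda_k$ only. A block outside $O'$ receives mass $O(\ell/K)$, so the path stays short. A block in $O'$ can profitably receive mass of order $R$, and the algorithm fails to exploit it.

\section{Discussions}

The question raised in \cite{NT21} has a quantitative answer in the matrix-vector model. For a single target, Algorithm~\ref{alg} never changes $\lambda$, and Theorem~\ref{th:lower} shows that intermediate values cannot improve its deterministic worst case beyond logarithms. For a prescribed grid, sharing work gives a speed-up for every design with a short path, and the best deterministic speed-up is $(KR/\ell)^{1/3}$. The further gain from randomization resembles the one known for finite sums \cite{WS16}, although here every query has access to all the data.

Our bounds count products and do not describe running time. The coupled problem \eqref{eq:coupled} is large, and coordinate descent, for which reading one column is much cheaper than a product, calls for another cost model. The lower bound does not give the algorithm the individual column norms. It also requires $\epsilon$ to be polynomially small in $1/K$, so it does not cover the finest grids, with $K\asymp\epsilon^{-1/2}$. The deterministic complexity in that regime is not settled here, and we do not prove that Theorem~\ref{th:rand} is optimal.

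\begin{thebibliography}{99}
\bibitem{CMP16} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem{EHJT04} B.~Efron, T.~Hastie, I.~Johnstone and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 2004.
\bibitem{FHHT07} J.~Friedman, T.~Hastie, H.~H\"ofling and R.~Tibshirani. Pathwise coordinate optimization. \emph{Ann. Appl. Stat.}, 2007.
\bibitem{HTTW07} T.~Hastie, J.~Taylor, R.~Tibshirani and G.~Walther. Forward stagewise regression and the monotone lasso. \emph{Electron. J. Stat.}, 2007.
\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{KS24} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{LNN95} C.~Lemar\'echal, A.~Nemirovskii and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 1995.
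\bibitem{MY12} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.
\bibitem{NLFST19} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon and I.~Takeuchi. Safe grid search with optimal complexity. \emph{ICML}, 2019.
\bibitem{NT21} E.~Ndiaye and I.~Takeuchi. Continuation path with linear convergence rate. arXiv:2112.05104, 2021.
\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ouy26} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
\bibitem{Spe77} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 1977.
\bibitem{Tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B}, 1996.
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
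\bibitem{XZ13} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 2013.
\bibitem{ZLZ18} T.~Zhao, H.~Liu and T.~Zhang. Pathwise coordinate optimization for sparse learning: algorithm and theory. \emph{Ann. Statist.}, 2018.
\end{thebibliography}

\section{Appendix}

We prove the statements in the order in which they are needed. For the upper bounds, $\nu=R=1$ and $1\le\ell\le2K$. We write $h(x)=|x|^{1+\alpha}$ and $\epsilon_\eta=\eta\ell/K\le2\eta$. Note that $\alpha\le1/2$.

\subsection{The coupled problem}

We first record the classical dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lm:dyadic}
Let vectors $x_{i,t}$ and numbers $\phi_t$, for $0\le t\le m$, satisfy $\sum_i\norm{x_{i,t}-x_{i,s}}^2\le\phi_t-\phi_s$ whenever $s\le t$. For each $i$, let $\mathcal J_i$ be a family of intervals $[s,t]$ with disjoint interiors. With $L=1+\log_2m$,
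\[
\sum_i\sum_{[s,t]\in\mathcal J_i}\norm{x_{i,t}-x_{i,s}}^2\le2L^2(\phi_m-\phi_0).
\]
\end{lemma}

\begin{proof}
Split each interval into at most $2L$ dyadic intervals and apply Cauchy--Schwarz. For fixed $i$, no dyadic interval is used twice. The squared increments over all $i$ and all dyadic intervals of one length sum to at most $\phi_m-\phi_0$, and there are at most $L$ lengths.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:warm}]
The coordinates of the increments $\beta_k-\beta_{k-1}$ lie in $[-2,2]$, where $h(x)\le2|x|$ and $|h'(x)|\le3$. Hence $H(\hat\bb)\le2\ell$. Moving one $\beta_k$ within the unit ball changes two increments by at most $2$ in $\ell_1$ norm, and thus changes $H$ by at most $12$. Replacing the $k$-th pair in \eqref{eq:coupled} by a minimizer of $Q_k$ on $\mathcal S(U)$ proves the first claim. The second follows from $D_k(U)\le P_k^*$ and $\Phi_\eta(U)\le\sum_kP_k^*+2\eta\ell$.

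For the third, let $\bb$ come from the minimizer at level $\eta$. Convexity and homogeneity give
\[
H\big(\tfrac13\bb+\tfrac23\hat\bb\big)\le\tfrac23H(\bb/2)+\tfrac13H(2\hat\bb)=\tfrac13\,2^{-\alpha}H(\bb)+\tfrac23\,2^\alpha H(\hat\bb).
\]
Evaluate the objective of level $2^\alpha\eta$ at this combination, with the same combination of the $z$ variables. Together with $(\mathrm G_{2^\alpha\eta})$ and $4^\alpha\le2$, this yields
\[
\sum_kP_k^*-2\eta\ell\le\Phi_{2^\alpha\eta}(U)\le\tfrac13\Phi_\eta(U)+\tfrac23\sum_kP_k^*+\tfrac83\eta\ell .
\]
So $\sum_kP_k^*-\Phi_\eta(U)\le14\eta\ell$. Adding $\eta H(\hat\bb)\le2\eta\ell$ concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:budget}]
Put $x_{ij,t}=(\beta_{i,t}-\beta_{i-1,t})_j$ and $\phi_t=\Phi_\eta(U_t)$ for $t\le m$. Let time $m+1$ denote the exact pairs $(\hat\beta_k,X\hat\beta_k)$, with $\phi_{m+1}=\Phi^*_\eta$. For $s<t$, the point of time $t$ is feasible at time $s$. The optimality condition at time $s$ therefore gives
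\begin{equation}\label{eq:pyth}
\frac\mu2\sum_k\norm{z_{k,t}-z_{k,s}}^2+\eta\sum_{i,j}B(x_{ij,t},x_{ij,s})\le\phi_t-\phi_s\le16\eta\ell ,
\end{equation}
where $B$ is the Bregman divergence of $h$.

Let $\tau=1/(4Kp)$, so that $\tau^\alpha=1/2$. For $0<|x|\le w$ we have $h''(x)\ge\alpha(w+\tau)^{\alpha-1}\ge\alpha/(2(w+\tau))$. With $\psi(x)=\sqrt{|x|+\tau}$, it follows that
\begin{equation}\label{eq:breg}
(\psi(x)-\psi(x'))^2\le\frac{(x-x')^2}{\max(|x|,|x'|)+\tau}\le\frac4\alpha B(x,x').
\end{equation}
Let $W_{ij}=\tau+\max_{t\le m}|x_{ij,t}|$. Apply Lemma~\ref{lm:dyadic} to $\psi(x_{ij,t})$, taking for each $(i,j)$ the interval from a maximizing time to $m+1$. Since $\sum_{ij}\psi(x_{ij,m+1})^2\le\ell+1/4$, inequalities \eqref{eq:pyth} and \eqref{eq:breg} give $\sum_{ij}W_{ij}=\tO(\ell)$. Using them again with Cauchy--Schwarz,
\begin{equation}\label{eq:move}
\sum_{i,j}\Big(\sum_{t<m}(x_{ij,t+1}-x_{ij,t})^2\Big)^{1/2}\le\Big(\frac4\alpha\sum_{i,j}W_{ij}\Big)^{1/2}(16\ell)^{1/2}=\tO(\ell).
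\end{equation}

Ignore the steps with $v_t=0$ and set $u_t=v_t/\norm{v_t}$. We have $u_t\perp U_t$ and $u_t\in U_{t+1}$, so these vectors are orthonormal and $u_t\perp r_{k,t+1}$. Summation by parts in $k$ gives
\begin{align*}
\norm{v_t}&=\sum_k\xi_{k,t}\ip{u_t}{r_{k,t}-r_{k,t+1}}\\
&\le a\sum_{i,j}|\ip{u_t}{X_j}|\,|x_{ij,t+1}-x_{ij,t}|+b\Big(\sum_k\norm{z_{k,t+1}-z_{k,t}}^2\Big)^{1/2}.
\end{align*}
Sum over $t$ and apply Cauchy--Schwarz in $t$. Bessel's inequality gives $\sum_t\ip{u_t}{X_j}^2\le1$, so the first terms total $\tO(a\ell)$ by \eqref{eq:move}. The second terms total at most $b\sqrt{32m\eta\ell/\mu}$ by \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:avg}]
Since $X\bar\beta=\bar z+\bar r$, smoothness and convexity give $P_k(\bar\beta)\le\bar M+\ip{\nabla f(\bar z)}{\bar r}+\norm{\bar r}^2/2$. At time $s$ the variable $z_k$ is free along $U_s^\perp$, so $\nabla f(z_{k,s})\in U_s$. As $\bar r\perp U_s$, the inner product equals $\ip{\nabla f(\bar z)-\nabla f(z_{k,s})}{\bar r}$. We conclude because $\nabla f$ is $1$-Lipschitz.
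\end{proof}

\subsection{Proof of Theorem~\ref{th:det}}

If $\nabla f(0)\in U$, every $(\beta,z)\in\mathcal S(U)$ satisfies
\[
f(z)\ge f(0)+\ip{\nabla f(0)}{X\beta}\ge f(X\beta)-\tfrac12 .
\]
So $P_k(\tilde\beta_k)\le M_k+\epsilon_\eta$ holds for all $k$ after the initialization. It also holds whenever an inner loop ends. By the first claim of Lemma~\ref{lm:warm}, these inequalities imply $(\mathrm G_\eta)$. By the other two claims, every inner loop starts with the hypothesis of Lemma~\ref{lm:budget} and with
\begin{equation}\label{eq:init}
\sum_k\big(P_k(\tilde\beta_k)-P_k^*\big)\le6K\epsilon_\eta .
\end{equation}

Consider the first $m$ steps of an inner loop. For each $k$, divide the steps that select $k$ into consecutive \emph{runs}. A run is \emph{full} once its steps satisfy $\sum_t\norm{v_t}^{-2}\ge16/\epsilon_\eta$. If the current run began at time $s$, a step $t$ opens a new run when the current one is full or when $\norm{z_{k,t}-z_{k,s}}^2>\epsilon_\eta$.

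Average a full run with weights proportional to $\norm{v_t}^{-2}$, or put all the weight on a zero residual if there is one. Orthogonality gives $\norm{\bar r}^2\le\epsilon_\eta/16$, so Lemma~\ref{lm:avg} gives $P_k(\bar\beta)\le\bar M+\epsilon_\eta/2$. By the selection rule, every $M_{k,t}$ in the run lies at least $\epsilon_\eta$ below the value of $P_k(\tilde\beta_k)$ at time $s$. A full run thus decreases $P_k(\tilde\beta_k)$ by at least $\epsilon_\eta/2$. By \eqref{eq:init}, there are at most $12K$ full runs.

By Lemma~\ref{lm:dyadic} and \eqref{eq:pyth}, the number of runs ended by a displacement of $z_k$ is $\tO(\eta\ell/\epsilon_\eta)=\tO(K)$. Counting also the last run of each $k$, there are $J=\tO(K)$ runs in total.

Over the $m-J$ steps that are not last in their run, $\sum\norm{v_t}^{-2}\le16J/\epsilon_\eta$. H\"older's inequality and Lemma~\ref{lm:budget} with $a=b=1$ give
\[
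m-J\le\Big(\sum_{t<m}\norm{v_t}\Big)^{2/3}\Big(\frac{16J}{\epsilon_\eta}\Big)^{1/3}\le\tO\Big(\Big(\frac{K\ell^2}{\epsilon_\eta}\Big)^{1/3}+(mK^2)^{1/3}\Big).
\]
The hidden factor is polylogarithmic in $m$. The loop therefore ends after $\tO(K+(K^2\ell/\eta)^{1/3})$ steps. Take $\eta_{\min}=\epsilon/14$ for $\Emax$ and $\eta_{\min}=K\epsilon/(3\ell)$ for $\Eavg$. There are $\tO(1)$ levels, and Lemma~\ref{lm:warm} concludes. \qed

\subsection{Proof of Theorem~\ref{th:rand}}

We replace the inner loop by trials of $m$ steps, repeated until $(\mathrm G_\eta)$ holds. The subspace is kept from one trial to the next. Let $L=1+\log_2K$. The weights in \eqref{eq:super} satisfy the conditions of Lemma~\ref{lm:budget} with $a=L$ and $b=2L\sqrt K$. Every trial therefore has
\[
\sum_{t<m}\norm{v_t}\le\Lambda\qquad\text{for an explicit }\Lambda=\tO\big(\ell+K\sqrt{m\epsilon_\eta}\big).
\]
Put $n_0=\lceil5\log(20m)\rceil$ and $\vartheta=40n_0\Lambda/m$. Before step $t$, compute $n_0$ independent copies of \eqref{eq:super}, and \emph{accept} $t$ if they all have norm at most $\vartheta$. Then perform the step with fresh signs. At the end of the trial, evaluate $P_k$ at the average $\bar\beta_k$ of the accepted iterates, and keep $\bar\beta_k$ if it improves on $\tilde\beta_k$. A trial costs $\tO(m+K)$ products.

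\emph{Accepted steps.} By Markov's inequality, the expected number of rejected steps is at most $n_0\Lambda/\vartheta=m/40$. Let $\sigma_t^2$ be the conditional expectation of $\norm{v_t}^2$ given the past. The conditional fourth moment of this Rademacher sum is at most $3\sigma_t^4$. By the Paley--Zygmund inequality, each copy has norm at least $\sigma_t/2$ with probability at least $3/16$. Moreover $m(13/16)^{n_0}\le1/20$. Hence, on an event $\mathcal E$ of probability at least $9/10$, at least $m/2$ steps are accepted and all of them have $\sigma_t\le2\vartheta$.

\emph{Averaged residuals.} Let $w_t$ be the indicator that $t$ is accepted and $\sigma_t\le2\vartheta$. It is determined before the signs of $v_t$ are drawn. Fix $k$, partition $(0,k]$ into at most $L$ dyadic intervals, and let $\chi_t$ be the sum of their signs in $v_t$. The conditional expectation of $\chi_tv_t$ is $r_{k,t}$. Define
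\[
S_k=\sum_tw_tr_{k,t},\qquad Y_k=\sum_tw_t\chi_tv_t .
\]
For $t>s$ we have $r_{k,t}\perp v_s$. For $t\le s$ we condition on everything that precedes the signs of $v_s$. This gives
\[
\bbE\ip{S_k}{Y_k}=\bbE\sum_{t\le s}w_tw_s\ip{r_{k,t}}{r_{k,s}}\ge\tfrac12\bbE\norm{S_k}^2 .
\]
By Cauchy--Schwarz and the orthogonality of the $v_t$,
\[
\bbE\norm{S_k}^2\le4\,\bbE\norm{Y_k}^2\le16L^2m\vartheta^2 .
\]
On $\mathcal E$ we have $\norm{\bar r_k}\le\rho_k:=2\norm{S_k}/m$, and $\bbE\rho_k^2=\tO(\ell^2/m^3+K^2\epsilon_\eta/m^2)$. We choose $m=\tO(K+(\ell^2/\epsilon_\eta)^{1/3})$ so that $\bbE\rho_k^2\le10^{-4}\mu\epsilon_\eta$.

\emph{Stopping criterion.} Let $d_k=\norm{\bar z_k-z_{k,0}}$. By \eqref{eq:pyth}, $\sum_kd_k^2\le32\eta\ell/\mu$. We also need a bound for each $k$. Lemma~\ref{lm:warm} and $(\mathrm G_{2^\alpha\eta})$ give
\[
M_{k,t}\le P_k^*+12\eta\le D_k(U_0)+32\eta .
\]
By strong convexity, every $z_{k,t}$ is within $8\sqrt{\eta/\mu}$ of the $z$ component of a minimizer of $Q_k$ on $\mathcal S(U_0)$. Thus $d_k\le16\sqrt{\eta/\mu}$. On $\mathcal E$, Lemma~\ref{lm:avg} gives
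\begin{align*}
\sum_kP_k(\bar\beta_k)&\le\Phi_\eta(U_m)+\sum_k\big(d_k\rho_k+\rho_k^2/2\big),\\
P_k(\bar\beta_k)&\le D_k(U_m)+12\eta+d_k\rho_k+\rho_k^2/2 .
\end{align*}
The first error term is at most $\eta\ell$ if $\sum_k\rho_k^2\le10^{-3}\mu\eta\ell$. The second is at most $2\eta$ if $\rho_k^2\le10^{-3}\mu\epsilon_\eta$. By Markov's inequality, each of the $K+1$ conditions in $(\mathrm G_\eta)$ holds after a trial with conditional probability at least $4/5$. Once true, a condition remains true, since $U$ grows and the $\tilde\beta_k$ improve. The expected number of trials is thus $O(\log(2K))$, and a level costs $\tO(K+(K\ell/\eta)^{1/3})$ products in expectation. We conclude with the same final levels as before. \qed

\subsection{Proof of Proposition~\ref{pr:oracle}}

From here on, the notation is independent of the preceding proofs. Set
\[
\alpha_0=(8T\log(2q))^{-1/2},\qquad\tau=\alpha_0/T^3 .
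\]
Let $m$ be the largest power of two such that, with $L=1+\log_2m$,
\begin{equation}\label{eq:m}
4mL\log_2(2K/\tau)\le KT/2 .
\end{equation}
Since $T\ge\max(K,C)$, we have $m\asymp KT/\log^2T$ and $m\ge2K$. We allow the algorithm $m/2$ products. We append the $K$ right queries $x_k$, each supported in its own block, and pad with zero queries so that there are exactly $m$ right queries. Let $V_t$ be the span of the first $t$ of them.

The oracle releases \emph{rows} $a_1,a_2,\dots\in\bbR^{Kq}$, at most $T$ per block, and the final matrix is
\[
A=\frac1Z\sum_iu_ia_i^\top,\qquad Z=32\sqrt{TL}.
\]
When $a_i$ is released, the unit vector $u_i\in\bbR^{2KT}$ is chosen orthogonal to the previous $u_j$ and to all previous left queries. Each query is answered with the current partial sum. The answers are consistent with $A$ provided that each row is orthogonal to the right queries answered before its release. We take $\gamma=\alpha_0/(2Z\sqrt T)$, which has the announced size.

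\emph{Fronts and links.} Block $k$ has a \emph{front} $w_k$, supported in that block and initially equal to $\alpha_0\one$. To \emph{advance} the block at step $t$ is to replace $w_k$ by a new front $w'$, which creates the \emph{link} $d=w_k-w'$. At the $T$-th advance we take $w'=0$, and the block is \emph{finished}. Otherwise $w'$ is an extreme point of the section of $[-1,1]^q$ orthogonal to $V_t$ and to all earlier fronts of the block. There are at most $m+T\le q/2$ constraints, so at least $q/2$ entries of $w'$ equal $\pm1$.

We choose the sign of $w'$ by the hyperbolic cosine rule \cite{Spe77}. Let $S$ be the sum of the vectors $qw/\norm w^2$ over the nonzero fronts of the block other than the initial one. Each summand has entries in $[-2,2]$. For $\kappa=\sqrt{\log(2q)/(2T)}$, one of the two signs multiplies $\sum_j\cosh(\kappa S_j)$ by at most $\cosh(2\kappa)\le e^{2\kappa^2}$. With this choice,
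\[
\norm S_\infty\le\log(2q)/\kappa+2\kappa T=1/\alpha_0 .
\]
For a block that is unfinished at the end, $\pi_k=(\one+\alpha_0S)/q$ is therefore a probability vector. Its inner product with every front of the block is $\alpha_0$. Hence \emph{every link vanishes on $\pi_k$}.

\emph{Windows.} Suppose that $d$ is created at step $t$ and that its block was last advanced at step $s$, with $s=0$ for the first link. The \emph{window} of $d$ is the smallest dyadic subinterval of $\{1,\dots,m\}$ containing $\{s+1,\dots,t\}$. Since $d\perp V_s$, a link vanishes on all queries that precede its window. Two links of one block have different windows. Indeed, their intervals $\{s+1,\dots,t\}$ are disjoint, and each contains the two middle points of its window, or its only point. So at most $L$ links of one block have a window containing a given step.

\emph{Corrections.} An \emph{admissible correction} for block $k$ at step $t$ is a vector
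\[
e=\sum_dc_d\,d+e',\qquad\sum_dc_d^2\le4,\qquad\norm{e'}_\infty\le\tau .
\]
The sum runs over the existing links whose window contains $t$ and whose block is different from $k$ and unsaturated. Saturation is defined as follows. Each released row contains one correction. The \emph{load} of a block is the sum of $c_d^2$ over its links $d$ and over the released rows. A block is \emph{saturated} at step $t$ if its load at the start of that step is at least $32T$.

\emph{The oracle.} Each block stores a correction $e_k$, initially zero. After step $t$ we maintain
\begin{equation}\label{eq:inv}
w_k+e_k\perp V_t .
\end{equation}
On receiving the $t$-th right query, examine the unfinished blocks in turn.
\begin{itemize}
\item If some admissible $e$ satisfies $w_k+e\perp V_t$, store it as $e_k$.
\item Otherwise advance the block, release the row $w_k-w'+e_k$ using the previously stored correction, and reset $e_k$ to zero.
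\end{itemize}
Then answer the query. This preserves \eqref{eq:inv}, and the rows released at step $t$ are orthogonal to $V_{t-1}$. Let $O$ be the set of blocks unfinished after step $m$. Given $O'\subset O$, release the \emph{closing row} $w_k+e_k$ for each $k\in O\setminus O'$. These rows are orthogonal to $V_m$, so all answers are consistent with $A$.

\emph{Many blocks are unfinished.} The total load is at most $4KT$, so at most $K/8$ blocks are ever saturated. Fix a dyadic interval $W$. Let $d_1,\dots,d_r$ be the links with window $W$ in the blocks that are never saturated, in order of creation. They belong to distinct blocks, so $r\le K$.

When $d_j$ was created at step $t$, the front $w$ of its block had no suitable correction. The admissible corrections form a compact, convex and symmetric set. Separating the projection of $w$ on $V_t$ from the projection of this set, we obtain $v_j\in V_t$ with
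\[
1=\ip w{v_j}>2\Big(\sum_d\ip d{v_j}^2\Big)^{1/2}+\tau\norm{v_j}_1 .
\]
The sum runs over the links allowed at that moment, which include $d_1,\dots,d_{j-1}$. The new front is orthogonal to $v_j$. The matrix $E_{ij}=\ip{d_i}{v_j}$ thus satisfies
\[
E_{jj}=1,\qquad\sum_{i<j}E_{ij}^2\le\frac14,\qquad|E_{ij}|\le\frac2\tau .
\]
Its rank is at most $|W|$, because the $v_j$ lie in $V_{\max W}$ and the $d_i$ vanish on $V_{\min W-1}$.

Let $F$ be the lower triangular part of $E$, including the diagonal. Then $\det F=1$ and $\norm{E-F}_{\mathrm{Frob}}^2\le r/4$. Suppose that $r\ge2|W|$. The $|W|$ largest singular values of $F$ are at most $2K/\tau$. There are at least $r/2$ others, and by the Eckart--Young theorem their squares sum to at most $r/4$. Their product is therefore at most $2^{-r/4}$. So $1\le(2K/\tau)^{|W|}2^{-r/4}$, that is,
\[
r\le4|W|\log_2(2K/\tau).
\]
This is also true when $r<2|W|$. Summing over $W$ and using \eqref{eq:m}, the blocks that are never saturated have at most $KT/2$ links. At most $K/2$ of them are finished, and hence $|O|\ge3K/8$.

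\emph{Column norms.} Consider the last step at which a block is unsaturated. At most $K$ rows are released during that step. At most $K$ later rows use links of the block, through the corrections stored at that step. Its final load is thus at most $32T+8K\le40T$.

Fix a column of this block and use the triangle inequality on its entries $(a_i)_j$. The links and the closing front in the block's own rows contribute a norm of at most $2\sqrt T$. Each correction uses at most $L$ links of the block, whose entries are bounded by $2$, so these links contribute at most $2\sqrt{40TL}$. The terms $e'$ contribute at most $\tau\sqrt{KT}\le1$. The total is at most $Z/2$, which proves the first property.

\emph{The other two properties.} For $k\in O'$, only the terms $e'$ act on $\pi_k$. Therefore $\norm{A_k\pi_k}\le\tau T/Z\le\gamma/T$.

Now let $x$ be supported in block $k$. The corrections in the rows of this block act on $x$ only through $e'$. If $k\notin O'$, the fronts in these rows telescope to $\alpha_0\one$. There are at most $T$ such rows, so
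\[
Z\sqrt T\,\norm{A_kx}\ge\alpha_0\ip\one x-T\tau\norm x_1\ge\frac{\alpha_0}2\big(2\ip\one x-\norm x_1\big).
\]
This is \eqref{eq:margin}. If $k\in O'$, the omitted closing row vanishes on $x_k\in V_m$ by \eqref{eq:inv}, so the same computation applies to $x=x_k$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Choose $T\asymp N\log^2(N)/K$ large enough for Proposition~\ref{pr:oracle} to allow $N$ products. Then
\begin{equation}\label{eq:gamma}
\gamma^2\ge cK^3/(N^3\log^8N).
\end{equation}
Let $\delta\in[1/(16K),1/8]$, to be fixed at the end. Scale the grid so that $\lambda_1=\delta/2$, and set
\[
\omega=\delta\gamma^2,\qquad\sigma=\delta^2\Delta/6000 .
\]
The assumption on $N$ gives $T\ge C(K/\Delta)^{2/3}\ge CK^2$. For $C$ large enough, it follows that
\begin{equation}\label{eq:small}
\gamma\le1/2,\qquad\omega\le2\delta\gamma\le\sigma\le\lambda_K/2,\qquad T^{-2}\le\delta/6 .
\end{equation}

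\emph{A Lasso with three observations.} The function $2(1-s)/s^3$ decreases on $[4/5,1]$ from a value above $1/2$ to zero, with derivative at most $7$ in absolute value. Let $s_k$ be the point where it equals $\lambda_k/\delta$, so that $|s_k-s_l|\ge|\lambda_k-\lambda_l|/(7\delta)$. Define
\[
y=(1,\delta,\delta),\quad b_0=(1,0,0),\quad b_k=\frac{(0,1,s_k)}{1+s_k^2/2},\quad\rho_k=\lambda_k\big(1,\,1-s_k^2/2,\,s_k\big).
\]
For $k,l\in[K]$, direct computation gives $8/9\le\norm{b_k}^2\le1$ and
\begin{gather*}
y-\rho_k=(1-\lambda_k)b_0+\zeta_kb_k,\qquad\zeta_k=(\delta/s_k-\lambda_k)(1+s_k^2/2)\in[\delta/2,2\delta],\\
\ip{b_0}{\rho_k}=\lambda_k,\qquad\ip{b_l}{\rho_k}=\lambda_k\Big(1-\frac{(s_k-s_l)^2}{2+s_l^2}\Big).
\end{gather*}
Let $R_k=1-\lambda_k+\zeta_k\in[1,5/4]$ and
\[
g_k=(1+\omega/\lambda_k)(y-\rho_k)/R_k .
\]
Then $\norm{g_k}\le3/2$ and $\ip{g_k}{\rho_k}=\lambda_k+\omega$. For $l\ne k$,
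\[
\frac{\zeta_l}{R_l}\,\frac{(s_k-s_l)^2}{2+s_l^2}\ge\frac{2(\lambda_k-\lambda_l)^2}{735\,\delta}\ge\frac{2\sigma}{\lambda_K}.
\]
Hence $\ip{g_l}{\rho_k}\le\lambda_k(1+\sigma/\lambda_K)(1-2\sigma/\lambda_K)$. It follows that both $\ip{g_l}{\rho_k}$ and $\ip{b_l}{\rho_k}$ lie in $[0,\lambda_k-\sigma]$.

\emph{The design.} Pad $y$ and $\rho_k$ with zeros and let
\[
X=\begin{pmatrix}b_0&b_1&\cdots&b_K&g_1\one^\top&\cdots&g_K\one^\top\\0&0&\cdots&0&A_1&\cdots&A_K\end{pmatrix}.
\]
Its columns have norm at most $2$, and we normalize them at the end. A product with $X$ is simulated by one product with $A$. Apply Proposition~\ref{pr:oracle}, with $x_k$ the restriction of the output $\tilde\beta_k$ to block $k$.

Let $\beta_k^\circ$ have coefficients $1-\lambda_k$ on $b_0$, $\zeta_k$ on $b_k$ and zero elsewhere. Its residual is $\rho_k$, and $\ip{X\beta_k^\circ}{\rho_k}=\lambda_k\norm{\beta_k^\circ}_1$. So for every $\beta$, with $D=\norm{X(\beta-\beta_k^\circ)}$,
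\begin{equation}\label{eq:expand}
P_k(\beta)-P_k(\beta_k^\circ)=\tfrac12D^2+\sum_j\big(\lambda_k|\beta_j|-\beta_j\ip{X_j}{\rho_k}\big).
\end{equation}
Let $x$ be the restriction of $\beta$ to block $k$. Let $\xi$ be the sum of $\norm{x_-}_1$ and of the $\ell_1$ mass of $\beta$ outside $b_0$, $b_k$ and block $k$. By the correlations computed above, the sum in \eqref{eq:expand} is at least $\sigma\xi-\omega\ip\one x$. If $x$ satisfies \eqref{eq:margin}, the lower rows of $X$ give $D\ge\gamma\ip\one x-\xi$. With \eqref{eq:small}, we then obtain
\begin{equation}\label{eq:excess}
P_k(\beta)-P_k(\beta_k^\circ)\ge\tfrac12(D-\delta\gamma)^2+\delta\gamma\,\xi-\tfrac12\delta\omega .
\end{equation}

\emph{The algorithm fails on $O'$.} Let $k\in O'$. By \eqref{eq:excess}, $P_k(\tilde\beta_k)\ge P_k(\beta_k^\circ)-\omega/16$. Compare with the vector equal to $t\pi_k$ on block $k$ and to zero elsewhere, where $t=R_k/(1+\omega/\lambda_k)\in[2/3,5/4]$. Its fit agrees with that of $\beta_k^\circ$ on the first three rows, so \eqref{eq:expand} equals
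\[
\tfrac12t^2\norm{A_k\pi_k}^2-\omega t\le\gamma^2/T^2-2\omega/3\le-\omega/2 .
\]
Therefore
\begin{equation}\label{eq:fail}
P_k(\tilde\beta_k)-P_k^*\ge\omega/4\qquad\text{for all }k\in O' .
\end{equation}

\emph{The exact path is short.} For every $k$,
\[
\norm{\hat\beta_k}_1\le P_k(\beta_k^\circ)/\lambda_k\le3\lambda_k/2+R_k\le2 .
\]
For $k\notin O'$, inequality \eqref{eq:excess} applies to $\hat\beta_k$ and its left side is nonpositive. This gives $D\le2\delta\gamma$ and $\xi\le\delta\gamma/2$, hence $\ip\one x\le5\delta/2$. So $\hat\beta_k$ has mass at most $3\delta$ outside $b_0$ and $b_k$. The contribution of these two columns to $X(\hat\beta_k-\beta_k^\circ)$ then has norm at most $D+6\delta\le7\delta$. They are orthogonal, so their coefficients differ from those of $\beta_k^\circ$ by at most $11\delta$ in total.

Let $\iota$ be the basis vector of the column $b_0$. We have $\norm{\beta_k^\circ-\iota}_1\le3\delta$. Thus $\norm{\hat\beta_k-\iota}_1$ is at most $17\delta$ for $k\notin O'$ and at most $3$ for $k\in O'$. The length of the path is at most
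\begin{equation}\label{eq:length}
1+34K\delta+6|O'| .
\end{equation}

\emph{Conclusion.} For $a>0$, replace $(X,y,\lambda_k)$ by $(X/2,\,ay/2,\,a\lambda_k/4)$. The columns now have norm at most one. Solutions are multiplied by $a$ and errors by $a^2/4$.

For $\Emax$, take $\delta=\ell/(16KR)$, $|O'|=1$ and $a=R/10$. Then \eqref{eq:length} is at most $10\ell/R$, so the rescaled design lies in $\mathcal C(R,\ell)$. By \eqref{eq:fail}, $\Emax\ge cR\ell\gamma^2/K$.

For $\Eavg$, take $\delta=1/8$, $O'=O$ and $a=\ell/(12K)\le R/6$. Then \eqref{eq:length} is at most $12K$, so the rescaled design again lies in $\mathcal C(R,\ell)$. Since $|O|\ge3K/8$, we get $\Eavg\ge c\ell^2\gamma^2/K^2$.

Substituting \eqref{eq:gamma} proves both inequalities. \qed

\end{document}
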